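# The Limits of Additive Adjustment in Quantile Partial Correlation Screening under Latent Factor Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric quantile partial correlation (NQPC) of Xia and Ming controls for conditional variables by additive fits. Its theory assumes that the conditional mean of a predictor given those variables is additive. This is exactly what makes the NQPC of a conditionally irrelevant predictor vanish for every response. We study how far the assumption can reach for an infinite sequence of bounded predictors that are independent given a latent factor of any dimension. The conditional densities are taken to be positive and continuous, with square-integrable suprema, and to recur approximately, as they do under i.i.d. loadings. If additivity fails for one conditioning set, then for every $\beta>1/2$ a spurious NQPC above $\exp(-r^\beta)$ occurs for infinitely many set sizes $r$. If it holds for all predictors and sets, with components that are Hölder of order $d\le1$, then each component stays in a space of dimension at most $1/d$ as the set varies. In the range $d>1/2$ assumed by Xia and Ming, every multiple regression is therefore a rescaled sum of marginal regressions. Examples built from space-filling curves attain the dimension bound, so the threshold $1/2$ is sharp.

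**Keywords:** conditional screening; quantile partial correlation; additive regression; latent factor; conjugate prior; space-filling curve

**MSC:** 62H20; 62E10; 62G08

## 1. Introduction

Variable screening reduces an ultrahigh dimensional problem to a moderate one by ranking the predictors one at a time [1]. When the predictors share common factors, a marginal ranking confuses relevant variables with their proxies. Conditional screening [2] responds by first removing the effect of a set of conditional variables. Building on the quantile correlation of [3], Ref. [4] did so with two linear fits, which gives the quantile partial correlation (QPC). Xia and Ming [5] replaced the linear fits by additive ones and proved sure screening for the resulting NQPC.

Two conditions of [5] concern us. Condition (B1) requires the conditional mean of a predictor given its conditional variables to be additive. Condition (C1) requires the components to have smoothness $d>1/2$. They are imposed on the conditioning sets actually used. Since the algorithm of [5] selects these sets from the data, it is natural to ask which designs satisfy them for all sets, and what happens on the others. Work on additive models in growing dimension [6,7] treats a different design question, the stability of the additive decomposition.

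The closest earlier results are characterization theorems. Ref. [8] characterized spherical laws by the regressions between linear combinations. For exchangeable observations from an exponential family, conjugate priors give linear posterior means [9], and Ref. [10] proved converses. Ref. [11] introduced the best additive predictor for exchangeable observations, under the name semilinear credibility. Refs. [12,13] characterized exchangeable sequences whose entire predictive distribution is updated linearly or by an urn rule. We know of no earlier structure theorem that assumes only additivity of the conditional means, without a parametric family or identical distributions.

This paper contributes three results for the bounded latent factor designs specified in Section 3. First, we give a lower bound on the spurious NQPC whenever additivity fails. It applies to every predictor whose mean depends on the factor, if the conditional densities are uniformly bounded below. Second, we find the structure of the designs on which additivity never fails. Under (C1), conditioning on further variables can then change the size of a component, but neither its shape nor its sign. Third, we construct examples showing that this conclusion fails at $d=1/2$.

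The proofs use the integration by parts behind [10] and Steinhaus's observation that independent continuous functions trace a space-filling curve [14]. One step was suggested by the commutativity of $L$-projections in Banach spaces [15].

Section 2 defines the spurious signal. Section 3 states the conditions and main results, and Section 4 gives the examples. Section 5 concludes, and Appendix A contains the proofs.

## 2. Methodology

### 2.1. A Preliminary

Let $X_1,X_2,\ldots$ take values in $[0,1]$. A *pair* $(j,\mathcal S)$ consists of a finite set $\mathcal S$ and an index $j\notin\mathcal S$. Write the least-squares additive projection of $X_j$ on $\mathbf X_{\mathcal S}$ as
$$g_j^{\mathcal S}=\mathrm EX_j+\sum_{k\in\mathcal S}g_{jk}^{\mathcal S}(X_k),\qquad \mathrm Eg_{jk}^{\mathcal S}(X_k)=0 .$$
Fix $\tau\in(0,1)$, and put $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $m^{\mathcal S}$ minimize $\mathrm E\rho_\tau(Y-m)$ over additive functions $m$ of $\mathbf X_{\mathcal S}$, constants included. With $\|\cdot\|$ the $L_2$ norm, the NQPC is
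$$\varrho_\tau(Y,X_j|\mathbf X_{\mathcal S})=\frac{\mathrm E\{\psi_\tau(Y-m^{\mathcal S})(X_j-g_j^{\mathcal S})\}}{\sqrt{\tau(1-\tau)}\,\|X_j-g_j^{\mathcal S}\|}.\tag{1}$$

Set $e_j^{\mathcal S}=\mathrm E(X_j|\mathbf X_{\mathcal S})-g_j^{\mathcal S}$. We call the pair *additive* if $e_j^{\mathcal S}=0$, which is the first requirement of (B1). We call the design *additive* if all its pairs are.

### 2.2. The Spurious Signal

Let $\tau_0=\min(\tau,1-\tau)/2$, and let $\Phi$ be the standard normal distribution function. A *null response* for $\mathcal S$ is
$$Y=\varepsilon-\Phi^{-1}\{\tau-\eta(\mathbf X_{\mathcal S})\}.\tag{2}$$
Here $\varepsilon\sim N(0,1)$ is independent of everything else, $|\eta|\le\tau_0$, and $\eta$ is orthogonal to all additive functions of $\mathbf X_{\mathcal S}$. Such a response is a bounded function of $\mathbf X_{\mathcal S}$ plus Gaussian noise, so every predictor outside $\mathcal S$ is conditionally irrelevant. Define
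$$\Gamma_j(r)=\sup\big\{|\varrho_\tau(Y,X_j|\mathbf X_{\mathcal S})|:\ |\mathcal S|=r,\ j\notin\mathcal S,\ Y\text{ a null response for }\mathcal S\big\}.$$

## 3. Theoretical Properties

Let the latent factor $U$ take values in any Polish space. We use two conditions.

**(D1)** Given $U=u$, the predictors are independent. Their densities $f_k(\cdot|u)$ are continuous and strictly positive on $[0,1]$, and $\mathrm E\|f_k(\cdot|U)\|_\infty^2<\infty$ for each $k$.

**(D2)** For each $k$, $\ \liminf_{l\to\infty}\mathrm E\|f_l(\cdot|U)-f_k(\cdot|U)\|_\infty^2=0$.

Condition (D1) imposes no parametric form and no uniformity in $k$. Condition (D2) is trivial if all $f_k$ coincide, in which case we call the design *exchangeable*. It also holds almost surely when $f_k(x|u)=f(x|u,\xi_k)$ with i.i.d. loadings $\xi_k$, because an i.i.d. sequence in a separable space returns arbitrarily close to each of its terms.

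Write $\mu_j=\mathrm E(X_j|U)-\mathrm EX_j$. Let $\operatorname{osc}$ denote the essential supremum minus the essential infimum.

**Proposition 1.** *Assume (D1). If $(j,\mathcal S)$ is additive, then (1) vanishes for every $Y$ that is independent of $X_j$ given $\mathbf X_{\mathcal S}$. Otherwise, some null response satisfies*
$$\varrho_\tau(Y,X_j|\mathbf X_{\mathcal S})\ge4\tau_0\|e_j^{\mathcal S}\|^2/\|e_j^{\mathcal S}\|_\infty>0 .$$

Large conditioning sets can recover $\mu_j$, so one might hope that they make the spurious signal negligible. The first theorem limits this hope.

**Theorem 1.** *Assume (D1) and (D2). For each $j$, exactly one of the following holds.*

*(i) Every pair $(j,\mathcal S)$ is additive, and $\Gamma_j\equiv0$.*

*(ii) For every $\beta>1/2$, $\ \Gamma_j(r)>\exp(-r^\beta)$ for infinitely many $r$.*

Consider an exchangeable design in case (ii), observed through $n$ samples of $p$ predictors. All $p-r$ predictors outside $\mathcal S$ have the same NQPC with a null response. In [5], $r=O(\log n)$ and the screening threshold is $\nu_n\asymp rn^{-\kappa}$ with $\kappa>0$. In that range $\exp(-r^{3/4})=n^{-o(1)}$, which is much larger than $\nu_n$. Along the sizes in (ii), thresholding estimates that are accurate to within $\nu_n$ therefore keeps all $p-r$ irrelevant predictors.

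Thus the polynomial model size in Theorem 2 of [5], which assumes a bound on the sum of the signals, cannot be derived from sparsity of the response alone. This does not contradict [5]. In particular, the NQPC does vanish if the conditional $\tau$-quantile of $Y$ given all predictors is an additive function of $\mathbf X_{\mathcal S}$.

An elementary argument places many designs in case (ii).

**Theorem 2.** *Assume (D1), and suppose that $f_k(x|u)\ge a>0$ for all $k,x,u$ and that $\mu_j\ne0$. Let $\delta_j=\inf_I\|\operatorname{dist}(\mu_j,I)\|$, where $I$ ranges over intervals of length $(1-a)\operatorname{osc}(\mu_j)$. Then $\delta_j>0$, and every additive pair $(j,\mathcal S)$ satisfies*
$$\|\mathrm E(X_j|U)-\mathrm E(X_j|\mathbf X_{\mathcal S})\|\ge\delta_j .$$
*If (D2) also holds, $j$ is in case (ii) of Theorem 1. If the design is exchangeable, no pair with $|\mathcal S|>1/(4\delta_j^2)$ is additive.*

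We now describe the designs that escape case (ii) for every predictor.

**Theorem 3.** *Let an additive design satisfy (D1) and (D2). There are a countable set $\Lambda$ of nonnegative sequences $\lambda=(\lambda_k)$ and continuous centered functions $\phi_{jk\lambda}$ such that, for every pair and every $k\in\mathcal S$,*
$$g_{jk}^{\mathcal S}=\sum_{\lambda\in\Lambda}\frac{\phi_{jk\lambda}}{1+\sum_{l\in\mathcal S}\lambda_l},\tag{3}$$
*with uniform convergence. The function $\phi_{jk\lambda}$ vanishes unless $\lambda_j>0$ and $\lambda_k>0$. For each $k$, the families $\{\phi_{jk\lambda}(X_k):j\ge1\}$, indexed by $\lambda\in\Lambda$, are mutually independent given $U$.*

So a component can change shape with $\mathcal S$ only if the single real variable $X_k$ carries several independent continuous coordinates. Smoothness limits their number.

**Theorem 4.** *Let an additive design satisfy (D1) and (D2), and let every $g_{jk}^{\mathcal S}$ be Hölder of order $d\in(0,1]$.*

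*(i) In Theorem 3, $\Lambda$ can be chosen so that, for each $k$, at most $\lfloor1/d\rfloor$ sequences have $\lambda_k>0$. Hence, for all $j\ne k$,*
$$\dim\operatorname{span}\{g_{jk}^{\mathcal S}:\ k\in\mathcal S,\ j\notin\mathcal S\}\le\lfloor1/d\rfloor .$$

*(ii) If $d>1/2$, there are numbers $b_k\ge0$ and a partition of the predictors into clusters with the following property. For every pair, with $\mathcal S'$ the part of $\mathcal S$ in the cluster of $j$,*
$$\mathrm E(X_j|\mathbf X_{\mathcal S})-\mathrm EX_j=\sum_{k\in\mathcal S'}\frac{1+b_k}{1+\sum_{l\in\mathcal S'}b_l}\,\{\mathrm E(X_j|X_k)-\mathrm EX_j\}.\tag{4}$$

Condition (C1) of [5] implies the smoothness needed in (ii). Formula (4) excludes suppressor variables and sign reversals among the predictors. In the simplest case it leaves no nonlinearity at all.

**Corollary 1.** *Let an exchangeable additive design satisfy (D1). If $x\mapsto\mathrm E(X_2|X_1=x)$ is strictly monotone, then every $\mathrm E(X_j|\mathbf X_{\mathcal S})$ is linear.*

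Among such monotone designs, the NQPC is therefore free of spurious signals for all sets only when the linear QPC of [4] already is.

## 4. Examples

**Example 1.** Fix $m\ge1$. There is a Peano curve $\pi:[0,1]\to[-1,1]^m$ that is Hölder of order $1/m$ and carries the uniform law to the uniform law [16]. For $m=1$, take $\pi(s)=2s-1$. Put
$$s(x)=4\operatorname{dist}(x,\{0,\tfrac12,1\}),\qquad \phi_i(x)=\pi_i(s(x)),\qquad v(s)=\frac{s^2+(2-s)^2}{32},$$
and $M(t)=\sinh(t)/t$. Let $U_1,\ldots,U_m$ be independent, with $U_i$ having density proportional to $M(t)^{-i}$ on $\mathbb R$. Given $U=u$, let the predictors be i.i.d. with density
$$f(x|u)=\Big\{1+\frac{(x-\frac12)\sum_i\phi_i(x)}{16m\,v(s(x))}\Big\}\prod_{i=1}^m\frac{e^{u_i\phi_i(x)}}{M(u_i)}.\tag{5}$$

**Theorem 5.** *The design (5) satisfies (D1) and (D2) and is additive, with*
$$g_{jk}^{\mathcal S}=\frac1{16m}\sum_{i=1}^m\frac{\phi_i}{i+|\mathcal S|}.$$
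*These functions are Hölder of order $1/m$, uniformly in $\mathcal S$, and span a space of dimension $m$.*

Taking $m=\lfloor1/d\rfloor$ shows that Theorem 4(i) is sharp for every $d$. The case $m=2$ shows that (4) fails at $d=1/2$. The case $m=1$ is Lipschitz and nonlinear, so Corollary 1 needs its monotonicity assumption.

**Example 2.** The random-effects design simulated in [5] is $X_k=(W_k+tU)/(1+t)$, with $t>0$ and $U,W_k$ independent and uniform on $[0,1]$. It violates (D1), but it can be treated directly.

Let $|\mathcal S|=r$. By symmetry and convexity, it suffices to consider additive predictors of $\mu_j$ of the form $r^{-1}\sum_{k\in\mathcal S}h(X_k)$. Their mean squared error is
$$\|\mu_j-\mathrm E\{h(X_1)|U\}\|^2+r^{-1}\mathrm E\operatorname{var}\{h(X_1)|U\}\ \ge\ r^{-1}\mathrm E\operatorname{var}(\mu_j|X_1)>0 .$$
In contrast, a shift of $\min_{k\in\mathcal S}X_k$ has mean squared error $O(r^{-2})$. By Pythagoras, $\|e_j^{\mathcal S}\|\ge cr^{-1/2}$ for some $c>0$ and all large $r$. The centered sample mean already has error at most $1/(2\sqrt r)$. So (B1) fails here for all large sets, and the additive fit improves on the linear fit by at most a constant factor.

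## 5. Concluding Remarks

Under (D1) and (D2), additive adjustment with components of smoothness $d>1/2$ either leaves spurious signals or reduces to the marginal formula (4). Boundedness of the predictors matters. Gaussian models with two factors have linear regressions, yet they admit suppressor variables.

We have not shown that the exponent $1/2$ in Theorem 1 is optimal. Theorems 3 and 4 use conditioning sets of unbounded size, and a quantitative version for bounded sizes remains open.

## Appendix A. Technical Proofs

Let $H$ be the Hilbert space of centered square-integrable functions of $U$. Let $\Theta_k$ be the conditional law of $X_k$ given $U$, so that $\Theta_k(h)=\mathrm E\{h(X_k)|U\}$. We say that indices $l$ *approach* $k$ if they run along a subsequence realizing the limit in (D2).

**Lemma A1.** *Under (D1), there are bounded linear maps $B_k:H\to C[0,1]$, with $\mathrm E(B_kR)(X_k)=0$, that have the following properties.*

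*(a) $J_kR=\Theta_k(B_kR)$ defines a compact, self-adjoint, nonnegative operator on $H$. Moreover, $\ker J_k=\ker B_k$, and this space is orthogonal to $\mu_k$.*

*(b) $g_{jk}^{\mathcal S}=B_kR_j^{\mathcal S}$, where $R_j^{\mathcal S}=(I+\sum_{l\in\mathcal S}J_l)^{-1}\mu_j$.*

*(c) As $l$ approaches $k$, we have $B_l\to B_k$, $J_l\to J_k$ and $\mu_l\to\mu_k$ in norm.*

**Proof.** The marginal density $f_k(x)$ is continuous and positive. Hence
$$(T_kR)(x)=\mathrm E(R|X_k=x)=\mathrm E\{Rf_k(x|U)\}/f_k(x)$$
is a bounded map from $H$ to $C[0,1]$. It is Hilbert–Schmidt as a map into $L_2(f_k)$, with adjoint $\Theta_k$ on centered functions. Thus $K_kR=\Theta_k(T_kR)$ is a compact nonnegative contraction.

If $K_kR=R$, then $(T_kR)(X_k)$ has zero variance given $U$. Positivity of the densities then gives $T_kR=0$, so $R=0$. Therefore $\|K_k\|<1$. Set
$$B_k=T_k(I-K_k)^{-1},\qquad J_k=K_k(I-K_k)^{-1}.$$
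Both have kernel $\ker T_k$, on which $\mathrm E(R\mu_k)=\mathrm E(RX_k)=0$. This proves (a). Part (c) follows from the formulas, because $T_l\to T_k$ and $K_l\to K_k$ in norm.

For $h\in L_2(f_k)$ and $V=(I-K_k)^{-1}R$,
$$\mathrm E\operatorname{cov}_{\Theta_k}(B_kR,h)=\mathrm E\{(V-K_kV)\Theta_k(h)\}=\mathrm E\{Rh(X_k)\}.\tag{A1}$$
With $g_k=B_kR_j^{\mathcal S}$, we have
$$\mu_j-\sum_{k\in\mathcal S}g_k(X_k)=R_j^{\mathcal S}-\sum_{k\in\mathcal S}\{g_k(X_k)-\Theta_k(g_k)\}.\tag{A2}$$
By (A1) and conditional independence, (A2) is orthogonal to $h(X_k)$ for every $k\in\mathcal S$. So is $X_j-\mathrm EX_j-\mu_j$, which proves (b). □

Put $c_k=1+\|B_k\|$. Then $\|J_k\|\le c_k$ and $\|e_j^{\mathcal S}\|_\infty\le1+\sum_{k\in\mathcal S}c_k$. For a sequence $w$, write $J_w=\sum_kw_kJ_k$.

**Proof of Proposition 1.** Under conditional independence, the numerator of (1) equals $\mathrm E\{\psi_\tau(Y-m^{\mathcal S})e_j^{\mathcal S}\}$. This gives the first claim.

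For the response (2), the conditional mean of $\psi_\tau(Y)$ given the predictors is $\eta$. Since $\eta$ is orthogonal to the additive functions, convexity shows that $m^{\mathcal S}=0$ is a minimizer. It is the only one, because the conditional density of $Y$ is positive. Take $\eta=\tau_0e_j^{\mathcal S}/\|e_j^{\mathcal S}\|_\infty$, and note that the denominator of (1) is at most $1/4$. □

Regard $\Theta=(\Theta_k)$ as a random point of $\mathcal P^{\mathbb N}$, where $\mathcal P$ is the compact space of probability measures on $[0,1]$. A *monomial* is a function $G(\theta)=\prod_{i=1}^q\theta_{k_i}(h_i)$ with continuous $h_i$. Repeated indices are allowed. A *polynomial* is a linear combination of monomials.

For $R\in H$, define the tilt $\theta^R$ by $d\theta_k^R\propto e^{B_kR}\,d\theta_k$ for all $k$. Let $D_RG(\theta)$ be the derivative of $G(\theta^{tR})$ at $t=0$. Then
$$D_R\theta_k(h)=\operatorname{cov}_{\theta_k}(B_kR,h).$$
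The operators $D_R$ preserve polynomials and satisfy the product rule. They commute, since $(\theta^R)^{R'}=\theta^{R+R'}$. Put
$$L_G(R)=\mathrm E\{RG(\Theta)\}-\mathrm ED_RG(\Theta),\qquad \mathcal D=\{R\in H:\ L_G(R)=0\text{ for all polynomials }G\}.$$
Each $L_G$ is a bounded linear functional, so $\mathcal D$ is a closed subspace. If the $k_i$ are *distinct* elements of $\mathcal S$, then (A2) gives
$$\mathrm E\Big\{e_j^{\mathcal S}\prod_ih_i(X_{k_i})\Big\}=L_G(R_j^{\mathcal S}).\tag{A3}$$

**Lemma A2.** *Let $\omega$ be a finite signed measure with compact support in $[0,\infty)$, and let $Q(z)=\int(1+zt)^{-1}d\omega(t)$. Suppose that $|Q(N)|\le\exp(-cN^\beta)$ for all large integers $N$, where $c>0$ and $\beta>1/2$. Then $\omega=0$.*

**Proof.** We may assume $\beta<1$. The function $Q$ is analytic and bounded on every sector $|\arg z|\le\pi-\epsilon$.

For large real $x$, let $q=\lfloor cx^\beta/2\rfloor$ and $h=\lfloor x/(8q)\rfloor\ge1$. Interpolate $Q$ at the integers $\lfloor x\rfloor+ih$, $0\le i\le q$. Since $x$ lies between the first two nodes, the $i$th Lagrange polynomial has modulus at most $\binom qi$ at $x$. Cauchy's estimate in the right half-plane bounds the remainder by $C(x/8)^{q+1}\lfloor x\rfloor^{-q-1}$. Hence, for some $c'>0$,
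$$|Q(x)|\le2^q\exp(-c\lfloor x\rfloor^\beta)+C4^{-q}\le\exp(-c'x^\beta).$$

Choose $\alpha\in(1/2,\beta)$. Then $\widetilde Q(z)=Q(z^{1/\alpha})$ is bounded, by $C'$ say, on the closed right half-plane. For any $b>0$, the function $e^{bz}\widetilde Q(z)$ is bounded on the imaginary axis and on the positive real axis. Apply the Phragmén–Lindelöf principle, first in the two quadrants and then in the half-plane. It gives $|e^{bz}\widetilde Q(z)|\le C'$. Letting $b\to\infty$ yields $Q=0$. Expanding $Q$ at zero shows that all moments of $\omega$ vanish. □

**Lemma A3.** *Assume (D1) and (D2). Suppose that $\Gamma_j(r)\le\exp(-r^\beta)$ for some $\beta>1/2$ and all large $r$. Then $\varphi(J_w)\mu_j\in\mathcal D$ for every bounded Borel function $\varphi$ and every nonnegative $w$ with $\sum_kw_kc_k<\infty$.*

**Proof.** Fix a monomial $G$ of degree $q$ whose indices are at most $K$. Fix positive integers $w_1,\ldots,w_K$. For $N\ge q$, form a set $\mathcal S\not\ni j$ from $Nw_k$ indices approaching $k$, for each $k\le K$, all of them distinct. Replace the indices of $G$ by distinct members of the corresponding groups.

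Apply (A3), bound $\|e_j^{\mathcal S}\|$ by Proposition 1, and pass to the limit using Lemma A1(c). For large $N$ we obtain
$$\big|L_G\{(I+NJ_w)^{-1}\mu_j\}\big|\le C\Big\{N\,\Gamma_j\Big(N\sum_kw_k\Big)\Big\}^{1/2}\le\exp(-N^\beta/3),$$
where $C$ does not depend on $N$.

By the spectral theorem and Lemma A2, $L_G(J_w^i\mu_j)=0$ for all $i\ge0$. This expression is a polynomial in $w$, so it vanishes on all of $\mathbb R^K$. Since $K$ can be arbitrarily large, norm limits extend this to the stated sequences $w$. Finally, $\varphi(J_w)\mu_j$ lies in the closed span of the vectors $J_w^i\mu_j$. □

**Proof of Theorem 1.** If (ii) fails, Lemma A3 gives $R_j^{\mathcal S}\in\mathcal D$ for every $\mathcal S$. By (A3), $e_j^{\mathcal S}$ is orthogonal to all products $\prod_{k\in\mathcal S}h_k(X_k)$, so it is zero. Proposition 1 then gives $\Gamma_j\equiv0$. The two cases are clearly exclusive. □

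**Proof of Theorem 2.** Any interval in the definition of $\delta_j$ lies at distance at least $a\operatorname{osc}(\mu_j)/2$ from one end of the essential range of $\mu_j$. Hence $\delta_j>0$.

For an additive pair, $\sum_kg_{jk}^{\mathcal S}(X_k)=\mathrm E(\mu_j|\mathbf X_{\mathcal S})$. The joint density of $\mathbf X_{\mathcal S}$ is positive, so
$$\sum_k\operatorname{osc}(g_{jk}^{\mathcal S})\le\operatorname{osc}(\mu_j).$$
Since $f_k\ge a$, we have $\operatorname{osc}\{\Theta_k(h)\}\le(1-a)\operatorname{osc}(h)$. Therefore $\sum_k\Theta_k(g_{jk}^{\mathcal S})$ stays in an interval of length $(1-a)\operatorname{osc}(\mu_j)$. Jensen's inequality, applied given $U$, yields the stated bound.

On the other hand, comparison with the centered sample mean gives
$$\|\mu_j-\mathrm E(\mu_j|\mathbf X_{\mathcal S})\|\le\max_{k\in\mathcal S}\|\mu_k-\mu_j\|+\frac1{2\sqrt{|\mathcal S|}}.$$
The maximum can be made arbitrarily small under (D2), and it is zero in the exchangeable case. The last two claims follow. □

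Let $\Sigma\subset\mathcal P^{\mathbb N}$ be the support of the law of $\Theta$. The next lemma is a form of the fact that a bounded logarithmic derivative implies quasi-invariance (see [17]).

**Lemma A4.** *If $R\in\mathcal D$ is bounded and $\theta\in\Sigma$, then $\theta^R\in\Sigma$.*

**Proof.** By polynomial approximation in $C^1$, the identity $L_G(R)=0$ extends to functions $G=\chi\{\theta_{k_1}(h_1),\ldots,\theta_{k_q}(h_q)\}$ with $\chi\in C^1$. This class is preserved by composition with a tilt.

For such a $G\ge0$, let $y(t)=\mathrm EG(\Theta^{tR})$. Then $y'(t)=\mathrm E\{RG(\Theta^{tR})\}$, so $|y'|\le\|R\|_\infty y$. Suppose that $\theta^R\notin\Sigma$. Choose $G$ to vanish on $\Sigma$ and to be positive at $\theta^R$. Then $y(0)=0<y(1)$, which contradicts Gronwall's inequality. □

Call $w$ *admissible* if all $w_k>0$ and $\sum_kw_kc_k^2<\infty$. Then $J_w$ is compact, and its kernel $H_0=\bigcap_k\ker B_k$ does not depend on $w$. Define the continuous function
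$$C_w(A,A')(\theta)=\sum_kw_k\operatorname{cov}_{\theta_k}(B_kA,B_kA').$$
If $J_wA=\alpha A$ with $\alpha>0$, then $A=\widehat A(\Theta)$, where $\widehat A(\theta)=\alpha^{-1}\sum_kw_k\theta_k(B_kA)$. In particular, $A$ is bounded.

**Lemma A5.** *Let $w$ be admissible, and let $A,A'\in\mathcal D$ be eigenvectors of $J_w$ with eigenvalues $\alpha\ne\alpha'$. Then $C_w(A,A')=0$ on $\Sigma$.*

**Proof.** The claim is trivial if either eigenvalue is zero. Otherwise, $D_{A'}\widehat A=\alpha^{-1}C_w(A,A')$. Let $G$ be a polynomial. Use first that $A\in\mathcal D$ and then that $A'\in\mathcal D$:
$$\mathrm ED_AD_{A'}G=\mathrm E(\widehat A\,D_{A'}G)=\mathrm E(AA'G)-\alpha^{-1}\mathrm E\{G\,C_w(A,A')\}.$$
The second step applies the defining identity to $\widehat AG$. This is justified by truncation, since the series for $\widehat A$ and $D_{A'}\widehat A$ converge uniformly.

Exchange $A$ and $A'$ and subtract. This gives $\mathrm E\{G\,C_w(A,A')\}=0$. Polynomials are dense in $C(\mathcal P^{\mathbb N})$, so the claim follows. □

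Let $w$ be admissible. For a compact interval $I\subset(0,\infty)$ whose endpoints are not eigenvalues of $J_w$, let $P_I(w)$ be the spectral projection of $J_w$ on $I$. Fix $k$, and let $w^\epsilon$ be $w$ with $w_k$ replaced by $w_k+\epsilon$. For small $|\epsilon|$, the contour integral of the resolvent shows that $P_I(w^\epsilon)$ has constant finite rank and is differentiable in operator norm [18].

**Lemma A6.** *For an additive design satisfying (D1) and (D2), $P_I(w^\epsilon)\mu_j$ does not depend on $\epsilon$ for small $|\epsilon|$.*

**Proof.** Write $A_\epsilon=P_I(w^\epsilon)\mu_j$ and $\bar A_\epsilon=\mu_j-A_\epsilon$, and drop the subscript at $\epsilon=0$. By Lemma A3, these are bounded elements of $\mathcal D$. Since $w$ is arbitrary, it suffices to show that the derivative $\dot A$ at zero vanishes.

Expand $A$ and $\bar A$ in the spectral components of $\mu_j$. Lemma A5 gives $C_w(A,\bar A)=0$ on $\Sigma$. By (D1), we can fix $\theta\in\Sigma$ whose coordinates all have full support. Set
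$$\Psi(R)=\sum_lw_l\log\theta_l(e^{B_lR}).$$
For bounded $R\in\mathcal D$, Lemma A4 gives
$$\partial_s\partial_t\Psi(R+sA+t\bar A)=C_w(A,\bar A)(\theta^{R+sA+t\bar A})=0 .$$
Therefore
$$\Psi(R+sA+t\bar A)+\Psi(R)=\Psi(R+sA)+\Psi(R+t\bar A).$$

As $T\to\infty$, the quantity $\{\Psi(TR)+\Psi(-TR)\}/T$ tends to
$$|R|_w=\sum_lw_l\operatorname{osc}(B_lR).$$
This is a continuous seminorm on $H$ with kernel $H_0$. Scaling the previous identity gives
$$|R+sA+t\bar A|_w+|R|_w=|R+sA|_w+|R+t\bar A|_w.\tag{A4}$$

Apply the same identity at $w^\epsilon$ with $R=0$. It is an equality in the triangle inequality, and all weights are positive, so it holds for each $l$ separately. We may therefore restore the weights $w$:
$$|sA_\epsilon+t\bar A_\epsilon|_w=|s|\,|A_\epsilon|_w+|t|\,|\bar A_\epsilon|_w.\tag{A5}$$
In particular, $|A_\epsilon|_w+|\bar A_\epsilon|_w=|\mu_j|_w$.

Now take $R=A_\epsilon-A$ and $t=s-1$ in (A4). Then $R+sA+t\bar A=sA_\epsilon+t\bar A_\epsilon$. By (A5), the sum of the two convex functions $|R+sA|_w$ and $|R+(s-1)\bar A|_w$ is affine in $s\in[0,1]$. Hence each of them is affine there. Their endpoint values give
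$$|R+sA|_w+|R-s\bar A|_w=2(1-s)|R|_w+s|\mu_j|_w,\qquad0\le s\le1 .$$
Put $s=\sigma\epsilon$, divide by $\epsilon$, and let $\epsilon\downarrow0$. For every $\sigma\ge0$,
$$|\dot A+\sigma A|_w+|\dot A-\sigma\bar A|_w=2|\dot A|_w+\sigma|\mu_j|_w .$$

Finally, take $\sigma=1/\epsilon$ in this identity and multiply by $\epsilon$. The left side becomes
$$|A_\epsilon|_w+|\bar A_\epsilon|_w+o(\epsilon)=|\mu_j|_w+o(\epsilon),$$
while the right side is $2\epsilon|\dot A|_w+|\mu_j|_w$. Thus $\dot A\in H_0$. Every $A_\epsilon$ is orthogonal to $H_0$, so $\dot A=0$. □

**Proof of Theorem 3.** Let $\mathcal E$ be the closed span of the common eigenvectors of all the $J_k$. It contains $H_0$, and the projection onto it commutes with every $J_w$. We first show that $\mu_j\in\mathcal E$.

Suppose that the component $\mu^\perp$ of $\mu_j$ orthogonal to $\mathcal E$ is nonzero. Among all $(w,I)$ with $P_I(w)\mu^\perp\ne0$, choose one for which $P_I(w)$ has the least rank. Put $A=P_I(w)\mu^\perp$. For any $k$ and small $\epsilon$, Lemma A6 gives $P_I(w^\epsilon)\mu^\perp=A$, and the rank is unchanged.

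By minimality, $I$ contains only one eigenvalue of $J_{w^\epsilon}$, since otherwise $I$ could be split. So $A$ is an eigenvector of both $J_w$ and $J_w+\epsilon J_k$, and hence of $J_k$. This holds for every $k$, which contradicts $A\perp\mathcal E$.

We can therefore write
$$\mu_j=\sum_\lambda\mu_{j\lambda},\qquad J_k\mu_{j\lambda}=\lambda_k\mu_{j\lambda}\quad\text{for all }k .$$
Let $\Lambda$ be the countable set of $\lambda$ for which some $\mu_{j\lambda}\ne0$, and put $\phi_{jk\lambda}=B_k\mu_{j\lambda}$. Lemma A1(b) gives (3). By Lemma A1(a), $\mu_{j\lambda}\ne0$ implies $\lambda_j>0$, and
$$\phi_{jk\lambda}\ne0\iff\mu_{j\lambda}\ne0\ \text{ and }\ \lambda_k>0.\tag{A6}$$

To prove independence, take $w_k=t^kc_k^{-2}$ with $0<t<1$. The numbers $\sum_kw_k\lambda_k$, $\lambda\in\Lambda$, are positive and are distinct power series in $t$. They are therefore pairwise different for all but countably many $t$. For such $t$, each $\mu_{j\lambda}$ is a spectral component of $\mu_j$ for $J_w$. It is thus a bounded element of $\mathcal D$.

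For $\lambda\ne\lambda'$, Lemma A5 gives $C_w(\mu_{j\lambda},\mu_{j'\lambda'})=0$ on $\Sigma$. This is again a power series in $t$, so
$$\operatorname{cov}_{\theta_k}(\phi_{jk\lambda},\phi_{j'k\lambda'})=0\qquad\text{for all }k\text{ and all }\theta\in\Sigma .$$
By Lemma A4, the same holds after tilting $\theta$ by any finite linear combination of the $\mu_{j\lambda}$.

Consider the joint cumulant generating function, under $\theta_k$, of finitely many of the $\phi_{jk\lambda}$. Its mixed derivatives between different $\lambda$ are these tilted covariances, so they vanish everywhere. The moment generating function therefore factorizes over $\lambda$. Since $\Theta\in\Sigma$ almost surely, the proof is complete. □

**Proof of Theorem 4.** (i) Take $\Lambda$ as above. Suppose that $\lambda^1,\ldots,\lambda^m\in\Lambda$ are distinct and positive at $k$. For each $i$, choose $j_i$ with $\mu_{j_i\lambda^i}\ne0$. By (D2), we can take $j_i\ne k$. By (A6), there are points $x_i,y_i$ for which
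$$\Delta_{ij}=\phi_{jk\lambda^i}(y_i)-\phi_{jk\lambda^i}(x_i)$$
is nonzero at $j=j_i$. We claim that the vectors
$$\Big(\frac{\Delta_{ij}}{1+\sum_{l\in\mathcal S}\lambda_l^i}\Big)_{i\le m},\qquad k\in\mathcal S,\ j\notin\mathcal S,\tag{A7}$$
span $\mathbb R^m$.

Let $(a_i)$ be orthogonal to all of them. Choose a finitely supported sequence $w$ of nonnegative integers, with $w_k\ge1$, such that the positive numbers $\alpha_i=\sum_lw_l\lambda_l^i$ are distinct. Note that $|\lambda_l-\lambda_{l'}|\le\|J_l-J_{l'}\|$ for $\lambda\in\Lambda$. Approximating the multiplicities $Nw$ by sets that contain $k$ therefore gives
$$\sum_i\frac{a_i\Delta_{ij}}{1+N\alpha_i}=0\qquad(N\ge1,\ j\ne k).$$
The poles are distinct, so every $a_i\Delta_{ij}$ is zero. Taking $j=j_i$ gives $a_i=0$, which proves the claim.

Choose $m$ pairs whose vectors (A7) are linearly independent. Collect their components $g_{jk}^{\mathcal S}$ into a curve $\mathbf g:[0,1]\to\mathbb R^m$. By (3),
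$$\mathbf g=\mathbf g_0+\mathbf g_1+\cdots+\mathbf g_m,$$
where $\mathbf g_i$ is the term of $\lambda^i$ and $\mathbf g_0$ is the rest. These summands are continuous, and they are independent under a measure of full support. The image of $\mathbf g$ is the support of its law, so it equals the Minkowski sum of their images.

The chords $\mathbf g_i(y_i)-\mathbf g_i(x_i)$ form a basis of $\mathbb R^m$. Let $\mathcal L$ be the lattice they generate. The map
$$(t_1,\ldots,t_m)\mapsto\sum_{i=1}^m\mathbf g_i\{x_i+t_i(y_i-x_i)\},\qquad t\in[0,1]^m,$$
induces a continuous map $\mathbb R^m/\mathbb Z^m\to\mathbb R^m/\mathcal L$. A straight-line homotopy joins it to a linear isomorphism. It therefore has degree $\pm1$ and is onto. Hence the image of $\mathbf g$ has positive volume.

On the other hand, for every $N$ that image is covered by $N$ cubes of side $O(N^{-d})$. Its volume is thus $O(N^{1-md})$, which forces $md\le1$. The dimension bound follows from (3).

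(ii) By (i), the sets $\{k:\lambda_k>0\}$, $\lambda\in\Lambda$, are disjoint. Take them as clusters, with $b_k=\lambda_k$. Put each remaining predictor in its own cluster, with $b_k=0$.

By Theorem 3, $g_{jk}^{\mathcal S}=0$ unless $j$ and $k$ share a cluster. If they do, (3) has the single term $\phi_{jk\lambda}/(1+\sum_{l\in\mathcal S'}b_l)$. The case $\mathcal S=\{k\}$ identifies
$$\phi_{jk\lambda}(X_k)=(1+b_k)\{\mathrm E(X_j|X_k)-\mathrm EX_j\},$$
and (4) follows. □

**Proof of Corollary 1.** Here each $\lambda$ is a constant sequence, and $\phi_{jk\lambda}=\phi_\lambda\ne0$ does not depend on $j$ or $k$. By assumption, $\sum_\lambda\phi_\lambda/(1+\lambda)$ is injective.

Suppose that this sum had at least two terms. Then one term and the sum of the others would be independent, continuous and nonconstant, so together they would fill a rectangle. A rectangle contains two points with the same coordinate sum, which contradicts injectivity. Hence there is a single $\lambda$, and $\phi=\phi_\lambda$ is injective.

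Let $h(x)=x-\mathrm EX_1-\phi(x)/\lambda$. Since $J_1\mu_1=\lambda\mu_1$, we have $\theta_1(h)=0$ on $\Sigma$. Tilting by $t\mu_1$ and using Lemma A4 gives $\theta_1(he^{t\phi})=0$ for all $t$. The functions $e^{t\phi}$ span a dense subspace of $C[0,1]$, and $\theta_1$ can be chosen with full support. Thus $h=0$, so $\phi$ is linear, and (3) completes the proof. □

**Proof of Theorem 5.** Under the uniform law, $s(X)$ is uniform. Given $s(X)=s$, the variable $X-\frac12$ is uniform on the four points $\pm s/4$ and $\pm(2-s)/4$. It has mean zero and variance $v(s)\ge1/16$.

The bracket in (5) is therefore a density with values in $[1/2,3/2]$. Under this density, $s(X)$ is still uniform and
$$\mathrm E\{X-\tfrac12\,|\,s(X)\}=\frac1{16m}\sum_i\phi_i(X).$$
The remaining factor in (5) depends on $x$ only through $s(x)$. Hence (5) is a positive continuous density, and
$$\mathrm E(X_j|U)=\frac12+\frac1{16m}\sum_i(\log M)'(U_i).$$
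Moreover, $\|f(\cdot|u)\|_\infty\le\frac32\prod_i(1+2|u_i|)$, and the $U_i$ have exponential tails. So (D1) holds, and (D2) is trivial.

Given $\mathbf X_{\mathcal S}$, the density of $U_i$ is proportional to
$$\exp\Big\{t\sum_{k\in\mathcal S}\phi_i(X_k)\Big\}M(t)^{-i-|\mathcal S|},$$
which vanishes at $\pm\infty$. Integrating its derivative, as in [9,10], gives
$$\mathrm E\{(\log M)'(U_i)|\mathbf X_{\mathcal S}\}=\frac{\sum_{k\in\mathcal S}\phi_i(X_k)}{i+|\mathcal S|}.$$
This proves additivity and the formula for $g_{jk}^{\mathcal S}$. The $\phi_i$ are Hölder of order $1/m$ and linearly independent. The Cauchy matrix $\{1/(i+r)\}_{i,r\le m}$ is invertible, so the span has dimension $m$. □
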